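\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\otau}{\overline{\tau}}

\begin{document}

\title{\LARGE\bf Asymptotically Sharp Transmission Intervals for Nonlinear Networked Control Systems with Fast-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies $\cL_p$-stability of nonlinear delayed networked control systems under the small-gain hypotheses of Toli\'c and Hirche: an exponentially stable scheduling protocol, a nominal system with finite $\cL_p$-gain, and a network error whose growth is bounded through its delayed values. We allow any number of delays, varying arbitrarily fast below a bound $d$. The gain of one scalar impulsive equation is shown to decide, up to a boundary case, whether all systems with given constants are stable. We compute this gain in closed form for $p=\infty$, and for $p=1$ when $d$ is at least the transmission interval. For every $p$, we derive an explicit Maximally Allowable Transmission Interval (MATI) that exceeds every interval certified by the theorem of Toli\'c and Hirche. It is within a factor of five of the best MATI that the constants can guarantee, provided that $d$ is at least five times the explicit MATI or that the contraction factor of the protocol is at least $1/\sqrt2$. For $p<\infty$ and with the other constants fixed, the explicit and the best MATI are both asymptotic to $Cd^{-1/(2p-1)}$ as $d\to\infty$, with an explicit $C$. The earlier bound decays at least exponentially in $d$. Two numerical examples illustrate the results.
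\end{abstract}

\section{Introduction}

In a Networked Control System (NCS), sensors, controllers and actuators take turns on a shared channel. Their data are sampled, scheduled, delayed and corrupted, and a basic design question is how long the channel may stay silent. The answer is expressed by the Maximally Allowable Transmission Interval (MATI). For delay-free nonlinear systems, Ne\v{s}i\'c and Teel \cite{NT} obtained a MATI from the small-gain theorem for all Uniformly Globally Exponentially Stable (UGES) protocols, such as Round Robin (RR) and Try-Once-Discard (TOD). Their bound was improved in \cite{CTN,JLSBS,HNPH}, and delays shorter than the transmission interval were added in \cite{HTWN}.

The work closest to ours is that of Toli\'c and Hirche \cite{TH}, whose model we adopt. Their main result \cite[Theorem 2]{TH} covers delayed plants and controllers, model-based estimators, noise, and delays longer than the transmission interval. Its hypothesis on the network error involves one time-varying delay, of which only the upper bound $d$ is used. Several delays are left for future work in \cite[Remark 4]{TH}. The certified intervals are exponentially small in $d$ (see Proposition~\ref{prop:compare}), and the bias caused by noise grows without bound as the least time between transmissions tends to zero. Other treatments of large delays rest on different hypotheses. Toli\'c \cite{To} admits discrete and distributed delays and proves asymptotic stability with Lyapunov--Krasovskii functionals in an $\cL_2$ setting. Liu, Fridman and Hetel \cite{LFH} treat linear plants. Yu and Chen \cite{YC} prove input-to-state stability for nonlinear plants without internal delays. These works give sufficient conditions. We are not aware of an earlier result that determines how the best MATI under the hypotheses of \cite{TH} depends on $d$.

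Our approach keeps the small-gain decomposition of \cite{NT,TH}, but does not derive the gain of the error system from its decay rate. We compare the error with a scalar impulsive equation with maxima, in the spirit of Halanay \cite{Ha}, and estimate how long each peak of its solution stays in the delay window. Several tools are borrowed. Interpolation between $p=1$ and $p=\infty$ is used in \cite{TH}, and the Riccati clock that we use for $p=2$ comes from \cite{CTN}. Ramp delays that freeze one past value are familiar from the study of fast-varying delays \cite{SF}. Our unstable examples adapt the usual construction behind necessity proofs for the small-gain theorem \cite{Sh}.

The article makes four contributions: a) a criterion for $\cL_p$-stability of all NCSs with given constants, which is necessary and sufficient up to a boundary case, admits any number of delays, and gives a bias independent of the least time between transmissions; b) closed forms of this criterion for $p=\infty$, and for $p=1$ with large delays; c) for every $p$, an explicit MATI that improves on \cite[Theorem 2]{TH} for all parameter values, and is optimal within a factor of five if $d$ is at least five times this MATI or the contraction factor of the protocol is at least $1/\sqrt2$; and d) for $p<\infty$, the law $d^{-1/(2p-1)}$, with its exact constant, for the best MATI as $d\to\infty$ with the other constants fixed. Optimality always refers to the class of systems that share the given constants. A particular NCS may tolerate longer intervals.

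Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} poses the problem. Section~\ref{sec:method} states the results, which Section~\ref{sec:examples} illustrates. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\|f[t_0,t]\|_p$ is the $\cL_p$-norm of $f$ on $[t_0,t]$. We write $\|f\|_p$ for the norm on $[t_0,\infty)$. The exponent conjugate to $p\in[1,\infty]$ is $p'$, and $0^0:=1$. The recent history of a signal $\chi$ at time $t$ is $\chi_t$, and $\|\chi_t\|$ is its supremum norm. For a scalar signal $z$ and $D\ge0$, let
\[
\cM_Dz(t):=\sup_{t-D\le s\le t}z(s).
\]

\subsection{Impulsive Delayed Systems}

A \emph{$\tau$-schedule} is a sequence $t_0<t_1<\cdots$ with $t_i\to\infty$ and $t_{i+1}-t_i\le\tau$. It is \emph{uniform} if all gaps equal $\tau$. The initial time is $t_0$ and jumps occur at $t_1,t_2,\dots$. Solutions are right-continuous, and absolutely continuous between jumps. Initial histories are piecewise continuous. As in \cite{TH}, the systems are taken to be forward complete, and stability is understood as follows.

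\begin{definition}[$\cL_p$-Stability with Bias]
A system with state $\chi$ is $\cL_p$-stable from $\omega$ to $y$ with gain $\gamma$ and constant bias $b\ge0$ if, for some $K\ge0$, all its solutions satisfy
\[
\|y[t_0,t]\|_p\le K\|\chi_{t_0}\|+\gamma\|\omega[t_0,t]\|_p+\|b[t_0,t]\|_p,\qquad t\ge t_0.
\]
\end{definition}

\section{Problem Formulation}\label{sec:problem}

Let $x$ collect the states of a plant and a controller, both possibly time-varying and delayed, and let $\omega$ be a disturbance. The network error $e$ is the difference between the signals held by the receivers and the delayed signals that they represent. Between transmissions, the receivers keep their values or update them with an estimator. The closed loop takes the form \cite[Section 4]{TH}
\begin{equation}\label{eq:ncs}
\begin{aligned}
\dot x&=f(t,x_t,e,\omega),&\dot e&=g(t,x_t,e_t,\omega_t),&&t\ne t_i,\\
x(t_i)&=x(t_i^-),&e(t_i)&=h(t_i,e(t_i^-)),&&i\ge1,
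\end{aligned}
\end{equation}
where $h$ describes the protocol and the noise.

\begin{assumption}\label{as:protocol}
There are locally Lipschitz functions $W(i,\cdot)$, $i\ge0$, and constants $\underline a,\overline a>0$, $\rho\in[0,1)$ and $\nu\ge0$ such that, for all $i$ and $e$,
\[
\underline a\|e\|\le W(i,e)\le\overline a\|e\|,\qquad W(i+1,h(t_{i+1},e))\le\rho W(i,e)+\nu .
\]
\end{assumption}

For $\nu=0$ this says that the protocol is UGES. Noise of size $K_\nu$ enters the analysis of \cite{TH} through $\nu=\overline aK_\nu$. For RR and TOD with $l$ links, $\rho=\sqrt{(l-1)/l}$ \cite{NT}. We write $W(t):=W(i,e(t))$ on $[t_i,t_{i+1})$, with $i=0$ before $t_0$, and $H(t):=H(x_t,\omega_t)$ for the output introduced next.

\begin{assumption}\label{as:main}
There are $p\in[1,\infty]$, an output $H(x_t,\omega_t)$, and constants $K_H\ge0$ and $\gamma_H,L,d>0$ such that, along solutions,
\begin{enumerate}[(a)]
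\item $\|H[t_0,t]\|_p\le K_H\|x_{t_0}\|+\gamma_H\|(W,\omega)[t_0,t]\|_p$ for all $t\ge t_0$, and
\item for every $i$ and almost all $t\in(t_i,t_{i+1})$,
\[
\frac{\mathrm d}{\mathrm dt}W(i,e(t))\le L\sup_{0\le s\le d}W(i,e(t-s))+\|H(t)\| .
\]
\end{enumerate}
\end{assumption}

Condition (a) is that of \cite[Theorem 2]{TH}. Condition (b) is weaker than its counterpart there, which has a single term $W(i,e(t-\delta(t)))$, $0\le\delta(t)\le d$, in place of the supremum. It covers the sums $\sum_kL_kW(i,e(t-\delta_k(t)))$ of \cite[Remark 4]{TH}, with $L=\sum_kL_k$, as well as distributed and state-dependent delays. As in \cite{TH}, the memory of the plant and controller may be longer than $d$.

Put $a:=L\overline a/\underline a$. We call $(p,\rho,a,\gamma_H,d)$ the \emph{data} of the NCS. The MATI of \cite{TH} depends on nothing else.

\begin{problem}
Given the data, determine the supremum $\tau^*$ of those $\tau$ for which every NCS satisfying Assumptions \ref{as:protocol} and \ref{as:main} with these data is $\cL_p$-stable with bias from $\omega$ to $(H,e)$ under every $\tau$-schedule.
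\end{problem}

\section{Methodology}\label{sec:method}

We first estimate the gain of a scalar comparison system and then close the loop. Throughout,
\[
\cM:=\cM_d,\qquad\theta:=\frac{\tau}{1-\rho},\qquad q:=a\theta .
\]

\subsection{$\cL_p$-Gains of Impulsive Systems with Maxima}

For a locally integrable input $v\ge0$, consider
\begin{equation}\label{eq:max}
\dot\xi=a\,\cM\xi+v\quad(t\ne t_i),\qquad\xi(t_i)=\rho\,\xi(t_i^-)+\nu .
\end{equation}
Let $\xi^v$ be the solution with zero history and $\nu=0$, and define the worst-case gain
\[
G_p(\tau):=\sup\big\{\|\xi^v\|_p:\ v\ge0,\ \|v\|_p\le1,\ \text{all $\tau$-schedules}\big\}\in(0,\infty].
\]
The first lemma deals with constant inputs and the second with the free response.

\begin{lemma}\label{lem:const}
Let $d_*:=\min\{d,\tau\}$ and $\Delta:=\ee^{-a(\tau-d_*)}-\rho-ad_*$, so that $\Delta\ge1-\rho-a\tau$ with equality for $d\ge\tau$. If $\Delta\le0$, then $G_p(\tau)=\infty$ for every $p$. If $\Delta>0$, then
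\[
G_\infty(\tau)=\frac{1-\rho-\Delta}{a\Delta},
\]
and the solution of \eqref{eq:max} with zero history and $v=0$ is bounded by $\nu/\Delta$ under every $\tau$-schedule.
\end{lemma}

\begin{lemma}\label{lem:free}
Let $q<1$, and let $B$ be the $\tau$-periodic function with $B(s)=s(\tau-s)/2$ on $[0,\tau]$. Let $\eta$ solve \eqref{eq:max} with $v=0$, $\nu=0$ and $\eta\equiv1$ on $[t_0-d,t_0]$. Under every $\tau$-schedule,
\begin{align}
\|\cM\eta\|_1&\le\frac{\theta+d\,\ee^{a\tau}}{1-q},\label{eq:Meta}\\
\|\eta\|_1&\le\Theta(\tau):=\frac{\ee^{a\tau}-1}{a}+\ee^{a\tau}\Big(\rho\theta+aB(d)+\frac{(1+\rho)\,q\,(d+\rho\theta)}{2(1-q)}\Big).\label{eq:Theta}
\end{align}
If $d\ge\tau$ and the schedule is uniform, then \eqref{eq:Theta} is an equality.
\end{lemma}

To treat all $p<\infty$, we introduce the constants
\[
\sigma_p:=\Big(\frac{1-\rho^{p+1}}{(p+1)(1-\rho)}\Big)^{1/p},\qquad
\beta_p:=\Big(\frac{1-\rho}{1-\rho^{p'}}\Big)^{p-1},\qquad
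c_2:=\frac{1-\rho}{\frac\pi2-2\arctan\rho},
\]
with $\beta_1:=1$ and $c_p:=1$ for $p\ne2$. All of them lie in $(0,1]$. For $q<1$, define
\begin{equation}\label{eq:Gamma}
\Gamma_p(\tau):=\theta\Big[c_p+\frac{s_p\,q}{1-q}\Big(1+\frac{\kappa_p\,d}{\theta}\Big)^{1/p}\Big],\qquad\Gamma_\infty(\tau):=\frac{\theta}{1-q},
\end{equation}
where
\[
s_p:=\min\Big\{c_p,\ \sigma_p\Big(1+\frac{2\tau}{d}\Big)^{1/p}\Big\},\qquad
\kappa_p:=\min\Big\{\ee^{a\tau},\ \frac{\beta_p}{1-q}\Big\}.
\]

\begin{theorem}\label{thm:gain}
Suppose that $q<1$.
\begin{enumerate}[(i)]
\item For every $p\in[1,\infty]$, we have $G_p(\tau)\le\Gamma_p(\tau)$.
\item If $d\ge\tau$, then $G_1(\tau)=\Theta(\tau)$.
\item If $d\ge\tau$ and $p<\infty$, then
\begin{equation}\label{eq:lower}
G_p(\tau)\ge\sigma_p\theta\max\Big\{\frac1{1-q},\ q\Big(\frac{\beta_p\tau\lfloor d/\tau\rfloor}{\theta}\Big)^{1/p}\Big\}.
\end{equation}
\end{enumerate}
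\end{theorem}

\subsection{MATIs via the Small-Gain Theorem and Its Converse}

The function $\Gamma_p$ is continuous and increases strictly from $0$ to $\infty$ on $(0,(1-\rho)/a)$. Our explicit MATI $\otau$ is the unique root of
\[
\gamma_H\Gamma_p(\otau)=1 .
\]
The main result of the article is the following.

\begin{theorem}\label{thm:main}
Fix the data and $\tau>0$, and write $G:=G_p(\tau)$.
\begin{enumerate}[(i)]
\item If $\gamma_HG<1$, then every NCS satisfying Assumptions \ref{as:protocol} and \ref{as:main} with these data is $\cL_p$-stable from $\omega$ to $(H,e)$, uniformly over $\tau$-schedules, with
\[
\text{gain}\quad\frac{\gamma_H(1+G/\underline a)}{1-\gamma_HG}
\qquad\text{and bias}\quad\frac{\gamma_H+1/\underline a}{1-\gamma_HG}\cdot\frac{\nu}{\Delta}.
\]
This holds for all $\tau<\otau$. In particular, it holds if $\alpha:=(1-\rho)/\tau$ satisfies
\begin{equation}\label{eq:simple}
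\alpha>a\qquad\text{and}\qquad(\alpha-a)(\alpha-\gamma_H)>a\gamma_H\big(1+\alpha d\,\ee^{a\tau}\big)^{1/p}.
\end{equation}
\item If $\gamma_HG>1$, then some linear time-periodic NCS satisfying both assumptions with these data has an exponentially growing solution, with $\omega=0$ and $\nu=0$, under a $\tau$-schedule whose gaps are bounded away from zero. It satisfies (b) with a single smooth delay in place of the supremum, and it is not $\cL_p$-stable with any bias. If $\rho=\sqrt{(l-1)/l}$ for an integer $l\ge2$, there is also a nonlinear example of this kind whose protocol is TOD with $l$ links.
\end{enumerate}
\end{theorem}

\begin{remark}
A prescribed closed-loop gain above $\gamma_H$ is met by substituting $\Gamma_p(\tau)$ for $G$ in part (i) and solving for $\tau$. If $x$ is $\cL_p$-detectable from $(W,\omega,H)$, stability extends to the output $(x,e)$ as in \cite[Corollary 1]{TH}. Part (ii) shows that, apart from the case $\gamma_HG=1$, passing from one delay to the supremum in (b) costs nothing.
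\end{remark}

\begin{corollary}\label{cor:opt}
For all data, $\otau\le\tau^*$. Moreover:
\begin{enumerate}[(i)]
\item If $p=\infty$, then $\tau^*=\frac{1-\rho}{a+\gamma_H}$ for $d\ge\frac{1-\rho}{a+\gamma_H}$, and otherwise
\[
\tau^*=d-\frac1a\ln\Big(ad+\frac{\gamma_H+\rho a}{\gamma_H+a}\Big).
\]
\item If $d\ge5\otau$ or $\rho^2\ge1/2$, then $\tau^*\le5\otau$.
\item If $p<\infty$ and $d\to\infty$ with the other data fixed, then
\begin{equation}\label{eq:law}
\tau^*\sim\otau\sim(1-\rho)\big((\sigma_pa\gamma_H)^p\beta_p\,d\big)^{-\frac1{2p-1}} .
\end{equation}
This remains true if $\tau^*$ is defined using only NCSs that satisfy (b) with a single smooth delay $\delta$ such that $|\dot\delta|\le1$.
\end{enumerate}
\end{corollary}

As $d\to0$, the formula in (i) tends to the delay-free bound of \cite{NT} with growth rate $a$. The condition $\rho^2\ge1/2$ holds for RR and TOD with at least two links. For $p=2$, \eqref{eq:law} reads
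\[
\tau^*\sim(1-\rho)\Big(\frac{3(1+\rho)}{(1+\rho+\rho^2)\,a^2\gamma_H^2\,d}\Big)^{1/3}.
\]

\begin{remark}[Slow delays]\label{rmk:slow}
Suppose that (b) holds with a single delay that is known to satisfy $\dot\delta\le\delta_1<1$. A change of variables bounds the gain of the delay operator by $(1-\delta_1)^{-1/p}$; see, e.g., \cite[Section 4.3]{Br}. With \eqref{eq:Rgain} below, the standard small-gain argument then gives the sufficient condition $c_p\theta\big(\gamma_H+a(1-\delta_1)^{-1/p}\big)<1$. This condition does not involve $d$ and can allow intervals above $\otau$. Corollary~\ref{cor:opt}(iii) shows that, for $p<\infty$, no bound independent of $d$ survives at $\delta_1=1$.
\end{remark}

We finally compare with \cite[Theorem 2]{TH}. That theorem requires $r,\lambda>0$ and $M>1$ such that
\begin{equation}\label{eq:TH}
\tau\Big(\lambda+r+\frac{a^2}{r}M\ee^{-\lambda\tau}\Big)<\ln M,\qquad
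\tau\Big(\lambda+r+\frac{a^2}{r\lambda_2}\ee^{\lambda d}\Big)<-\ln\lambda_2,
\end{equation}
where $\lambda_2=\rho^2$, or $\lambda_2\in(0,1)$ is arbitrary if $\rho=0$. It assigns to the error system the gain $\gamma_W:=2\sqrt M/\lambda$ and the bias $\nu\sqrt M/(\ee^{\lambda\varepsilon/2}-1)$, where $\varepsilon\in(0,\tau]$ is the least time between transmissions. It certifies $\tau$ when $\gamma_H\gamma_W<1$.

\begin{proposition}\label{prop:compare}
If \eqref{eq:TH} holds, then $q<1$ and, for every $p\in[1,\infty]$ and $\varepsilon\in(0,\tau]$,
\[
\Gamma_p(\tau)<\gamma_W,\qquad\frac1\Delta<\frac{\sqrt M}{\ee^{\lambda\varepsilon/2}-1}.
\]
If also $\gamma_H\gamma_W<1$, then $\tau<\otau$ and
\begin{equation}\label{eq:cap}
\tau<\frac{1-\rho}{\gamma_H+a\,\ee^{\gamma_Hd}} .
\end{equation}
\end{proposition}

\section{Numerical Examples}\label{sec:examples}

Both examples use $p=2$. In each table, the first row is the ceiling \eqref{eq:cap} on the intervals that \cite{TH} can certify. The last row follows from \eqref{eq:lower} and Theorem~\ref{thm:main}(ii). These two rows are rounded up, and $\otau$ is rounded down.

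\subsection{Constant Delays}

For the example of \cite[Section 5.1]{TH} with TOD and zero-order hold, the constants reported there are $\rho=1/\sqrt2$, $a=2\sqrt2$ and $\gamma_H=26.4601$ for every $d>0$. These data give the following intervals, in milliseconds.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$d$ [s]&$0.02$&$0.1$&$1$&$10$\\
\midrule
ceiling for \cite{TH}&$9.4$&$4.5$&$3.4\cdot10^{-10}$&$1.3\cdot10^{-113}$\\
$\otau$&$11.2$&$10.7$&$8.9$&$6.1$\\
upper bound on $\tau^*$&$11.5$&$11.5$&$11.5$&$10.2$\\
\bottomrule
\end{tabular}
\end{center}
All three rows use only the data. If one also uses that the delay in this example is constant, Remark~\ref{rmk:slow} gives $11.6$ ms for every $d$.

\subsection{Time-Varying Delays}

Let $F(t,z_t):=-2z(t)+\frac12\sin z(t-\delta_1(t))+\frac12\sin z(t-\delta_2(t))$, where $\delta_1,\delta_2$ are known continuous functions with values in $[0,d]$ and no rate bound. Consider the plant, controller and estimator
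\[
\dot x_1=F(t,x_{1,t})+x_2,\qquad\dot x_2=-x_2+4x_1+u+3\omega,\qquad u=-4\hat y,\qquad\dot{\hat y}=F(t,\hat y_t).
\]
Each transmission resets $\hat y$ to $x_1$. With $e=\hat y-x_1$, $W=|e|$ and $H=x_2$, we have $\dot W\le\cM W+|H|$ and $\dot x_2=-x_2-4e+3\omega$. Hence $\rho=0$, $a=1$ and $\gamma_H=5$. Remark~\ref{rmk:slow} does not apply, and the first row below refers to the case $\delta_1=\delta_2$ covered by \cite{TH}. The intervals are in seconds.
\begin{center}
\begin{tabular}{lccc}
\toprule
$d$ [s]&$1$&$10$&$100$\\
\midrule
ceiling for \cite{TH}&$6.6\cdot10^{-3}$&$2\cdot10^{-22}$&$8\cdot10^{-218}$\\
$\otau$&$0.191$&$0.134$&$0.080$\\
upper bound on $\tau^*$&$0.258$&$0.230$&$0.107$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

Under the small-gain hypotheses of \cite{TH}, extended to any number of fast-varying delays, the worst-case stability of an NCS is governed by the scalar gain $G_p$. For $p<\infty$ and with the other data fixed, the best MATI decays like $d^{-1/(2p-1)}$, and the explicit bound $\otau$ attains both this rate and its constant. For $p=\infty$ the best MATI is known exactly. We have no closed form of $G_p$ for $1<p<\infty$, or for $p=1$ with $d<\tau$, and we do not decide the boundary case $\gamma_HG_p=1$.

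\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

We begin with facts used in all proofs. Since $\cM$ is $1$-Lipschitz in the supremum norm, Picard iteration gives a unique solution of \eqref{eq:max}. A subsolution (supersolution) satisfies both relations in \eqref{eq:max} with $\le$ ($\ge$).

\emph{Comparison.} Let $z_1$ be a subsolution and $z_2$ a supersolution after $t_j$, with $z_1\le z_2$ on $[t_j-d,t_j]$. Then $z_1\le z_2$ afterwards. Indeed, let $D(t):=\sup_{[t_j-d,t]}(z_1-z_2)^+$. We have $\cM z_1-\cM z_2\le D$, and jumps do not increase $(z_1-z_2)^+$. Hence $D(t)\le a\int_{t_j}^tD$, and $D=0$ by Gronwall's inequality.

Because $\cM$ is subadditive, a sum of supersolutions is a supersolution for the sum of the inputs. Therefore $v\mapsto\xi^v(t)$ and $v\mapsto\cM\xi^v(t)$ are monotone, positively homogeneous and subadditive. Solutions with nonnegative histories are nonnegative, and nondecreasing between jumps.

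Let $n(s,t)$ be the number of jumps in $(s,t]$, and put
\[
\cR v(t):=\int_{t_0}^t\rho^{n(s,t)}v(s)\dd s,\qquad k(s):=\rho^{\lfloor s/\tau\rfloor}\ \ (s\ge0),\qquad\zeta(t):=\rho\theta+t-t_i\ \text{ on }[t_i,t_{i+1}).
\]
We extend $v$ and $\cR v$ by zero before $t_0$. Since $n(s,t)\ge\lfloor(t-s)/\tau\rfloor$ and $\tau+\rho\theta=\theta$,
\begin{equation}\label{eq:basic}
\xi^v=\cR v+a\cR\cM\xi^v,\qquad\cR v\le k*v,\qquad\int_0^\infty k=\theta,\qquad\cR1\le\zeta\le\theta .
\end{equation}
The mean of $\zeta^p$ over a transmission interval of length $\tau$ is $(\sigma_p\theta)^p$. In particular, $\sigma_p\ge\sigma_1=(1+\rho)/2$.

\subsection{Proof of Lemma \ref{lem:const}}

\begin{proof}
For constants $S,\bar v\ge0$, define $\varphi_S$ by $\varphi_S(0)=\rho S+\nu$, $\dot\varphi_S=aS+\bar v$ on $[0,d_*]$, and $\dot\varphi_S=a\varphi_S+\bar v$ on $[d_*,\tau]$. With $E:=\ee^{a(\tau-d_*)}$, integration gives
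\begin{equation}\label{eq:return}
\varphi_S(\tau)=S+E\Big(\nu+\bar v\,\frac{1-\rho-\Delta}{a}-\Delta S\Big).
\end{equation}
If $\Delta>0$, choose $S$ with $\varphi_S(\tau)=S$. The function equal to $\varphi_S(t-t_i)$ on $[t_i,t_{i+1})$, with zero history, is bounded by $S$. Its window supremum equals its present value when $t-t_i\ge d$. It is thus a supersolution for $v\equiv\bar v$. The choices $\bar v=0$ and $(\bar v,\nu)=(1,0)$ give the two upper bounds.

Conversely, take the uniform schedule, $v\equiv\bar v=1$ and $\nu=0$, and let $S_i:=\xi^v(t_i^-)$. We have $\cM\xi^v\ge S_i$ on $[t_i,t_i+d)$ and $\cM\xi^v\ge\xi^v$ everywhere. Hence
\begin{equation}\label{eq:constlower}
\xi^v(t_i+s)\ge\varphi_{S_i}(s)\quad(0\le s<\tau),\qquad S_{i+1}\ge\varphi_{S_i}(\tau).
\end{equation}
The affine map \eqref{eq:return} has slope $1-E\Delta>0$ and is positive at $S=0$. If $\Delta>0$, then $\liminf S_i$ is at least its fixed point, which proves the formula for $G_\infty$. If $\Delta\le0$, then $S_i\to\infty$. As $\varphi_S(s)\ge aS\min\{s,d_*\}$, the means of $\xi^v$ over the transmission intervals tend to infinity. Truncating $v$ gives $G_p=\infty$.
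\end{proof}

\subsection{Proof of Lemma \ref{lem:free}}

\begin{proof}
Let $S_i:=\eta(t_i^-)$ and $\ell_i:=t_i-t_{i-1}$. On $[t_0,t_1)$ we have $\eta=\cM\eta=\ee^{a(t-t_0)}$, so $S_1\le\ee^{a\tau}$. After $t_1$, the function $S_1\zeta/\theta$ with history $S_1$ is a supersolution, because $1/\theta>a$. Thus $\eta\le S_1$.

Put $\hat S_i:=\sup_{j\ge i}S_j$, and define a nonincreasing function $\mu$ on $[t_1,\infty)$ by
\[
\mu:=S_1\ \text{ on }[t_1,t_1+d),\qquad\mu:=\hat S_i\ \text{ on }[t_{i-1}+d,t_i+d),\quad i\ge2.
\]
Since $\eta\le\hat S_i$ on $[t_{i-1},\infty)$, we have $\cM\eta\le\mu$. Let $\mu_i$ be the mean of $\mu$ on $[t_{i-1},t_i)$. For $j\ge i\ge2$,
\[
S_j\le\rho S_{j-1}+a\tau\mu_j\le\rho\hat S_{i-1}+a\tau\mu_i .
\]
Taking the supremum over $j$ gives $(1-\rho)\hat S_i\le\rho(\hat S_{i-1}-\hat S_i)+a\tau\mu_i$. Multiply by $\ell_i/(1-\rho)$, use $\ell_i\le\tau$ in the first term on the right, and sum. For $A_n:=\sum_{i=2}^n\ell_i\hat S_i$ we obtain
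\[
A_n\le\rho\theta S_1+q\int_{t_1}^{t_n}\mu\le\rho\theta S_1+q(dS_1+A_n).
\]
Consequently,
\begin{equation}\label{eq:mu}
\int_{t_1}^\infty\mu=dS_1+\lim_nA_n\le S_1\frac{d+\rho\theta}{1-q}.
\end{equation}
The first interval adds at most $\tau\ee^{a\tau}$ to $\|\cM\eta\|_1$. Since $\tau(1-q)+\rho\theta=\theta(1-a\tau)\le\theta\ee^{-a\tau}$, this proves \eqref{eq:Meta}.

Next, let $w(s):=t_i-s+\rho\theta$ on $[t_{i-1},t_i)$, and let $\bar w:=\tau/2+\rho\theta=(1+\rho)\theta/2$. We have $\int_s^\infty\rho^{n(s,t)}\dd t\le w(s)\le\theta$. Variation of constants from $t_1$ and Fubini's theorem give
\begin{equation}\label{eq:etaw}
\int_{t_1}^\infty\eta\le\rho\theta S_1+a\int_{t_1}^\infty w\,\cM\eta,
\end{equation}
with equality for the uniform schedule.

The integral of $w-\bar w$ over a complete transmission interval of length $\ell$ is $-B(\ell)\le0$. Over an initial piece of length $s$ it is at most $B(s)$. The function $B$ is even and subadditive, being a concave nondecreasing function of the distance to $\tau\mathbb Z$ that vanishes at zero. Split $[t_j,t_j+d)$ into complete intervals of lengths $\ell$ and an initial piece of length $s=d-\sum\ell$. Then $B(s)\le B(d)+\sum B(\ell)$, and therefore
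\[
\int_{t_1}^{t_j+d}(w-\bar w)\le B(d),\qquad j\ge1.
\]
Every set $\{\mu>c\}$ with $0<c<S_1$ has the form $[t_1,t_j+d)$. Integrating over $c$ yields $\int w\mu\le\bar w\int\mu+S_1B(d)$. Together with \eqref{eq:mu} and \eqref{eq:etaw}, this proves \eqref{eq:Theta}.

Finally, let the schedule be uniform and $d\ge\tau$. Define $\mu^0$ like $\mu$, with $S_i$ in place of $\hat S_i$. For $t\in[t_{i-1}+d,t_i+d)$ we have $t-d<t_i\le t$, so $\mu^0\le\cM\eta$. Summing $S_i=\rho S_{i-1}+a\int_{t_{i-1}}^{t_i}\cM\eta$ over $i\ge2$ gives
\[
\int\mu^0=dS_1+\tau\sum_{i\ge2}S_i\ge(d+\rho\theta)S_1+q\int\mu^0 ,
\]
where all terms are finite by \eqref{eq:mu}. Now $w$ is $\tau$-periodic with mean $\bar w$, so $\int w\mu^0=\bar w\int\mu^0+S_1B(d)$. Equality in \eqref{eq:etaw} and $S_1=\ee^{a\tau}$ give $\|\eta\|_1\ge\Theta(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gain}}

\begin{proof}
(i) The function $\zeta/(1-q)$ is a supersolution for $v\equiv1$. Hence $\xi^1\le\theta/(1-q)$, which settles $p=\infty$. Let $p<\infty$, $\|v\|_p\le1$ and $m:=\cM\xi^v$. By \eqref{eq:basic}, it suffices to prove
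\begin{align}
\|\cR u\|_p&\le c_p\theta\|u\|_p\quad\text{for all }u\ge0,\label{eq:Rgain}\\
\|m\|_p&\le\frac{\theta}{1-q}\Big(1+\frac{\kappa_pd}{\theta}\Big)^{1/p},\label{eq:mgain}\\
\|\cR m\|_p&\le\sigma_p\theta\Big(1+\frac{2\tau}{d}\Big)^{1/p}\|m\|_p.\label{eq:Rm}
\end{align}

\emph{Step 1: proof of \eqref{eq:Rgain}.} For $p\ne2$ this is Young's inequality. For $p=2$ and $\rho>0$ we follow \cite{CTN}. Put $\gamma:=c_2\theta$, $z:=\cR u$ and $\phi(s):=\cot(\arctan\rho+s/\gamma)$. On $[0,\tau]$, $\phi$ decreases from $1/\rho$ to $\rho$. Thus $V:=\gamma\phi(t-t_i)z^2$ does not increase at jumps. Between jumps,
\[
\dot V=-(1+\phi^2)z^2+2\gamma\phi zu\le\gamma^2u^2-z^2.
\]
Integration gives the claim. The case $\rho=0$ follows by letting $\rho\downarrow0$, as the kernel of $\cR$ is monotone in $\rho$.

\emph{Step 2: proof of \eqref{eq:mgain} with $\ee^{a\tau}$ for $\kappa_p$.} Let $u\ge0$ be integrable, let $u_j$ be its restriction to $[t_j,t_{j+1})$, and let $\eta_j$ be the free response of Lemma~\ref{lem:free} started at $t_j$. The function $\xi^{u_j}$ vanishes up to $t_j$. On $[t_j,t_{j+1})$,
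\[
\xi^{u_j}(t)=\int_{t_j}^t\ee^{a(t-s)}u_j(s)\dd s\le\|u_j\|_1\,\eta_j(t),
\]
and comparison extends the inequality to later times. Subadditivity and Lemma~\ref{lem:free} give
\begin{equation}\label{eq:L1}
\|\xi^u\|_1\le\Theta(\tau)\|u\|_1,\qquad\|\cM\xi^u\|_1\le\frac{\theta+d\,\ee^{a\tau}}{1-q}\|u\|_1 .
\end{equation}
For $p>1$, apply the monotone sublinear map $u\mapsto\cM\xi^u(t)$ to $v\le c^{1-p}v^p/p+c/p'$ and minimize over $c>0$. This yields
\[
m^p\le(\cM\xi^1)^{p-1}\,\cM\xi^{v^p}\le\Big(\frac\theta{1-q}\Big)^{p-1}\cM\xi^{v^p}.
\]
Now integrate and use \eqref{eq:L1} with $u=v^p$.

\emph{Step 3: proof of \eqref{eq:mgain} with $\beta_p/(1-q)$ for $\kappa_p$.} Let $z:=\cR v$, $Y_i:=z(t_i^-)$, $Y_0:=0$ and $V_i:=\|v[t_{i-1},t_i]\|_p$. Then $Y_i\le\rho Y_{i-1}+\tau^{1/p'}V_i$. The discrete Young inequality, and H\"older's inequality with the weights $\rho$ and $(1-\rho^{p'})^{1/p'}$, give respectively
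\[
\tau\sum_iY_i^p\le\theta^p,\qquad Y_i^p-Y_{i-1}^p\le\beta_p\theta^{p-1}V_i^p .
\]
For $p=1$ the second inequality is immediate. For $c>0$, the set $\{(\cM_Dz)^p>c\}$ lies in the union of the intervals $[t_{i-1},t_i+D]$ with $Y_i^p>c$. Grouping consecutive indices bounds its measure by
\[
\tau\,\#\{i:Y_i^p>c\}+D\,\#\{i:Y_{i-1}^p\le c<Y_i^p\}.
\]
Integrating over $c$, we obtain
\begin{equation}\label{eq:window}
\|\cM_Dz\|_p^p\le\tau\sum_iY_i^p+D\sum_i(Y_i^p-Y_{i-1}^p)^+\le\theta^p\Big(1+\frac{\beta_pD}{\theta}\Big).
\end{equation}
By \eqref{eq:basic}, $\xi^v\le z+a\,k*\cM_d\xi^v$. Taking window suprema gives
\[
\cM_{nd}\xi^v\le\cM_{nd}z+a\,k*\cM_{(n+1)d}\xi^v .
\]
For fixed $t$, the numbers $X_n:=\|(\cM_{nd}\xi^v)[t_0,t]\|_p$ are bounded in $n$ and satisfy $X_n\le\|\cM_{nd}z\|_p+qX_{n+1}$. Iteration, \eqref{eq:window} and Jensen's inequality give
\[
X_1\le\theta\sum_{n\ge1}q^{n-1}\Big(1+\frac{n\beta_pd}{\theta}\Big)^{1/p}\le\frac\theta{1-q}\Big(1+\frac{\beta_pd}{\theta(1-q)}\Big)^{1/p}.
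\]
Letting $t\to\infty$ completes the proof of \eqref{eq:mgain}.

\emph{Step 4: proof of \eqref{eq:Rm}.} H\"older's inequality and \eqref{eq:basic} give $(\cR m)^p\le\zeta^{p-1}\cR(m^p)$. For a transmission interval $I$ of length $\ell$,
\begin{align*}
\int_{t_0}^\infty\zeta^{p-1}\cR1_I
&\le\int_0^\ell s(\rho\theta+s)^{p-1}\dd s+\frac{\ell\rho}{1-\rho}\int_0^\tau(\rho\theta+s)^{p-1}\dd s\\
&\le\frac\ell\tau\int_0^\tau(\rho\theta+s)^p\dd s=\ell\,(\sigma_p\theta)^p .
\end{align*}
For $c>0$, the set $E_c:=\{m^p>c\}=\{(\xi^v)^p>c\}+[0,d]$ is a disjoint union of intervals of length at least $d$. The transmission intervals that meet it thus have total length at most $(1+2\tau/d)|E_c|$. Writing $m^p=\int_0^\infty1_{E_c}\dd c$ gives \eqref{eq:Rm}.

(ii) The upper bound is in \eqref{eq:L1}. For the lower bound, take the uniform schedule and an input $v$ of unit mass supported in $[t_0,t_0+\epsilon]$, with $\epsilon<\tau$. Then $\xi^v\ge\ee^{-a\epsilon}\eta$ on $[t_0+\epsilon,t_1)$. Both $\xi^v$ and $\eta$ are nondecreasing before $t_1$. Their continuations therefore depend only on their left limits at $t_1$, and are proportional to them. Hence the inequality persists after $t_1$. Let $\epsilon\to0$ and use the equality case of Lemma~\ref{lem:free}.

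(iii) Take the uniform schedule. For $v\equiv1$, \eqref{eq:constlower} and $\liminf S_i\ge\theta/(1-q)$ give $\xi^v(t)\ge\zeta(t)/(1-q)-o(1)$ as $t\to\infty$. Truncating $v$ yields the first bound.

For the second, let $v$ be supported in $[t_0,t_n)$ with $\|v\|_p=1$. Take $v$ proportional to $\rho^{j(p'-1)}$ on $[t_{n-j-1},t_{n-j})$ if $p>1$, and $v=1/\tau$ on $[t_{n-1},t_n)$ if $p=1$. Then $Y:=\cR v(t_n^-)$ equals $(\tau\sum_{j<n}\rho^{jp'})^{1/p'}$ or $1$, respectively. In both cases
\begin{equation}\label{eq:Y}
Y\to\theta(\beta_p/\theta)^{1/p}\qquad(n\to\infty).
\end{equation}
We have $\xi^v(t_n)\ge\rho Y$, and $\dot\xi^v\ge aY$ between jumps on $[t_n,t_n+d)$. Under the uniform schedule, $\zeta$ jumps by the factor $\rho$. Therefore
\begin{equation}\label{eq:hold}
\xi^v\ge\min\{q,1\}\,Y\zeta/\theta\quad\text{on }[t_n,t_n+d).
\end{equation}
Integrating over $\lfloor d/\tau\rfloor$ complete intervals and using \eqref{eq:Y} proves the second bound. Note that \eqref{eq:Y} and \eqref{eq:hold} hold for all $q$ and $d$.
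\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) As $G<\infty$, Lemma~\ref{lem:const} gives $\Delta>0$. We first bound the free response $\eta$, without assuming $q<1$. Use the schedule $t_1-\tau,t_1,t_2,\dots$ and the input equal to $\ee^{a\tau}/\tau$ on its first interval and zero afterwards. The response has left limit at least $\ee^{a\tau}$ at $t_1$. By the proportionality noted in the proof of Theorem~\ref{thm:gain}(ii), it dominates $\eta$ after $t_1$. Hence
\[
\|\eta\|_p\le K_0:=\tau^{1/p}\ee^{a\tau}(1+G/\tau).
\]

By Assumption~\ref{as:protocol}, $W(i,e)\le(\overline a/\underline a)W(j,e)$ for all $i,j$. Thus $W(t)$ is a subsolution of \eqref{eq:max} with $v(t)=\|H(t)\|$. Comparison and Lemma~\ref{lem:const} give $W\le\overline a\|e_{t_0}\|\eta+\xi^v+b_0$, where $b_0:=\nu/\Delta$. Take all norms on $[t_0,t]$. By causality and (a),
\[
\|W\|_p\le\overline aK_0\|e_{t_0}\|+G\|H\|_p+\|b_0\|_p,\qquad
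\|H\|_p\le K_H\|x_{t_0}\|+\gamma_H\|W\|_p+\gamma_H\|\omega\|_p .
\]
It follows that
\[
(1-\gamma_HG)\|W\|_p\le\overline aK_0\|e_{t_0}\|+GK_H\|x_{t_0}\|+\gamma_HG\|\omega\|_p+\|b_0\|_p .
\]
Substituting into $\|(H,e)\|_p\le\|H\|_p+\|W\|_p/\underline a$ gives the stated gain and bias.

If $\tau<\otau$, then $\gamma_HG\le\gamma_H\Gamma_p(\tau)<1$. Also, for every $p\in[1,\infty]$,
\begin{equation}\label{eq:crude}
\Gamma_p(\tau)\le\theta\Big[1+\frac q{1-q}\Big(1+\frac{d\,\ee^{a\tau}}\theta\Big)^{1/p}\Big].
\end{equation}
Condition \eqref{eq:simple} says exactly that $q<1$ and that the right side of \eqref{eq:crude} is below $1/\gamma_H$.

(ii) \emph{Step 1: reduction to one smooth delay.} Choose a $\tau$-schedule with $t_0=0$, a transmission instant $T$, and $v\ge0$ with $\|v\|_p\le1$ and $\gamma_H\|\xi^v[0,T]\|_p>1$. By right-continuity, $\cM\xi^v(t)$ is the supremum of $\xi^v(t-s)$ over rational $s\in[0,d]$. Given $\epsilon>0$, dominated convergence therefore provides a measurable $\delta$ with finitely many values in $[0,d]$ such that
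\[
\int_0^T\big(\cM\xi^v(t)-\xi^v(t-\delta(t))\big)\dd t<\epsilon .
\]
Changing $\delta$ on a set of small measure preserves this inequality, since $\xi^v$ is bounded on $[0,T]$. We may thus take $\delta:[0,T]\to[0,d]$ smooth and zero near $0$ and $T$. Let $z$ solve
\begin{equation}\label{eq:linear}
\dot z=az(t-\delta(t))+v,\qquad z(t_i)=\rho z(t_i^-),
\end{equation}
with zero history. Gronwall's inequality gives $|z-\xi^v|\le a\epsilon\,\ee^{aT}$ on $[0,T]$. For small $\epsilon$,
\begin{equation}\label{eq:bad}
\gamma_H\|z[0,T]\|_p>1 .
\end{equation}

\emph{Step 2: an unstable NCS from \eqref{eq:linear} and \eqref{eq:bad}.} The map $v\mapsto z$ is continuous from $\cL_1[0,T]$ to $\cL_\infty[0,T]$. After truncation and mollification, we may assume that $v\ge0$ is smooth with compact support in $(0,T)$ and $\|v\|_p\le1$. By duality and the same approximation, there is a smooth $\psi\ge0$ with compact support in $(0,T)$, $\|\psi\|_{p'}\le1$ and
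\[
\Lambda:=\gamma_H\int_0^T\psi z>1 .
\]
Extend $v$, $\psi$, $\delta$ and the schedule $T$-periodically. For $t\in[nT,(n+1)T)$, put $C_n:=x_1(nT)-\ee^{-T}x_1((n-1)T)$ and
\begin{equation}\label{eq:counter}
\begin{aligned}
\dot x_1&=-x_1+\ee^{(n+1)T-t}\psi(t)\,e,\\
\dot x_2&=-x_2+\gamma_H\big(\dot v(t)+v(t)\big)C_n,\\
\dot e&=a\,e(t-\delta(t))+x_2,\qquad e(t_i)=\rho\,e(t_i^-).
\end{aligned}
\end{equation}
This system has the form \eqref{eq:ncs}, with memory $2T$ in $x$. In the terms of \cite{TH}, the plant output is zero, $(x_1,x_2)$ is the controller state, and the last line is the estimator. Take $W=|e|$ and $H=x_2$. Assumption~\ref{as:protocol} and condition (b) hold with $\underline a=\overline a=1$, $\nu=0$ and $L=a$.

We check (a) for any initial time $t_0$ and any input $e$. If $(n-1)T\ge t_0$, then $C_n=\int_{(n-1)T}^{nT}\psi e$, so
\[
|C_n|\le\|e[(n-1)T,nT]\|_p .
\]
At most two earlier coefficients occur. They obey the same bound, with $e$ restricted to $[t_0,\infty)$ and an extra term $2\|x_{t_0}\|$. The function $x_2-\gamma_HvC_n$ is continuous, because $v$ vanishes near multiples of $T$, and it decays like $\ee^{-(t-t_0)}$. Since $v$ has norm at most one on each period, we obtain $\|x_2[t_0,t]\|_p\le K_H\|x_{t_0}\|+\gamma_H\|e[t_0,t]\|_p$ for a constant $K_H$.

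Now start at $t_0=0$ with zero histories for $e$ and $x_2$, and a history for $x_1$ such that $C_0=1$. Then $x_2=\gamma_HvC_n$. By induction on $n$, we have $e\ge0$ and $e(nT+s)\ge\gamma_HC_nz(s)$ for $0\le s<T$. Hence $C_{n+1}\ge\Lambda C_n$ and $\|e[0,nT]\|_p\ge\Lambda^n$ for $n\ge1$. A bias term grows at most linearly in $t$, so it cannot absorb this growth.

\emph{Step 3: TOD.} Let $\rho=\sqrt{(l-1)/l}$, and let $o^-\in\mathbb R^l$ be the unit vector with equal positive entries. TOD sets an entry of largest modulus to zero, with a fixed rule for ties. It maps $c\,o^-$ to $\rho c\,o^+$ for $c\ge0$, where $o^+$ is a unit vector. Let $o(t)$ be a $T$-periodic unit vector that moves smoothly from $o^+$ to $o^-$ during each transmission interval. In \eqref{eq:counter}, drive $x_1$ by $\|e\|$ and use
\[
\dot e=(\dot o\,o^\top-o\,\dot o^\top)e+o\,\big(a\|e(t-\delta(t))\|+x_2\big).
\]
The matrix is skew-symmetric, so both assumptions hold with $W=\|e\|$ and the same data. Multiplying the scalar error of Step 2 by $o(t)$ gives an exponentially growing solution.
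\end{proof}

\subsection{Proof of Corollary \ref{cor:opt}}

\begin{proof}
By Theorem~\ref{thm:main}, $\gamma_HG_p(\tau)<1$ implies $\tau^*\ge\tau$, and $\gamma_HG_p(\tau)>1$ implies $\tau^*\le\tau$. In particular, $\otau\le\tau^*$.

(i) By Lemma~\ref{lem:const}, $\gamma_HG_\infty$ is below or above one according as $\Delta$ is above or below $(1-\rho)\gamma_H/(a+\gamma_H)$. The function $\Delta$ is continuous and strictly decreasing in $\tau$. Solving for equality gives the two formulas.

(ii) Let $\tau:=5\otau$, let $\theta$ and $q$ refer to this $\tau$, and suppose that $\gamma_HG_p(\tau)\le1$. We first claim that
\begin{equation}\label{eq:claim}
a\tau\le1,\qquad(a+\gamma_H)\theta\le2 .
\end{equation}
If $d\ge\tau$, Lemma~\ref{lem:const} forces $q<1$. That lemma and \eqref{eq:lower} give $G_p\ge\theta/(2(1-q))$, and \eqref{eq:claim} follows. If $\rho^2\ge1/2$, take the uniform schedule and $v\equiv1$, with $S_i:=\xi^v(t_i^-)$. Then $\xi^v\ge\rho S_i$ on $[t_i,t_{i+1})$, so $S_{i+1}\ge\rho(1+a\tau)S_i+\tau$. A finite gain forces $\rho q<1$ and $G_p\ge\rho\theta/(1-\rho q)$. Hence $(a+\gamma_H)\theta\le1/\rho\le2$ and $a\tau=(1-\rho)q\le1$.

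For $p=\infty$, the definition of $\otau$ gives $(a+\gamma_H)\theta=5$, contradicting \eqref{eq:claim}. For $p<\infty$, use the input that led to \eqref{eq:hold}.
\begin{itemize}
\item If $q\le1$, then $\xi^v$ has mean at least $qY/2$ on each of the $\lfloor d/\tau\rfloor$ intervals after $t_n$. The same holds on $[t_{n-1},t_n)$, where $\cR v$ is affine, nonnegative and tends to $Y$. These intervals have total length at least $d$.
\item If $q>1$, we are in the case $\rho^2\ge1/2$ with $\rho q<1$. Then $\xi^v\ge\rho Y\ge\rho^2qY\ge qY/2$ on $[t_n,t_n+d)$.
\end{itemize}
In both cases $\|\xi^v\|_p\ge qYd^{1/p}/2$. By \eqref{eq:Y} and $1-\rho^{p'}\le p'(1-\rho)$,
\[
a\gamma_H\theta^{2-1/p}d^{1/p}\le2\beta_p^{-1/p}\le2(p')^{1/p'},
\]
where powers with exponent $1/p'$ are read as $1$ for $p=1$. Now apply \eqref{eq:crude} at $\otau=\tau/5$, together with $(1+s)^{1/p}\le1+s^{1/p}$. The identity $\gamma_H\Gamma_p(\otau)=1$ gives
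\[
1\le(a+\gamma_H)\frac\theta5+\ee^{a\tau/5}a\gamma_H\Big(\frac\theta5\Big)^{2-1/p}d^{1/p}
\le\frac25+\frac25\,\ee^{1/5}\Big(\frac{p'}5\Big)^{1/p'}.
\]
Since $(p'/5)^{1/p'}\le\ee^{1/(5\ee)}$, the right side is below $0.93$. This contradiction shows that $\gamma_HG_p(5\otau)>1$.

(iii) Fix $c>0$, put $\tau=(1-\rho)c\,d^{-1/(2p-1)}$, and let $d\to\infty$. Then $\theta$, $q$ and $\tau/d$ tend to zero, while $\theta^{2-1/p}d^{1/p}=c^{2-1/p}$. By \eqref{eq:Gamma} and Theorem~\ref{thm:gain}, both $G_p(\tau)$ and $\Gamma_p(\tau)$ tend to $\sigma_p\beta_p^{1/p}a\,c^{2-1/p}$. Taking $c$ on either side of the value for which this limit equals $1/\gamma_H$ proves \eqref{eq:law}.

For the last assertion, restricting the class of systems cannot decrease $\tau^*$, so only the upper bound needs proof. Keep the input that led to \eqref{eq:hold}. For small $\epsilon>0$ and a large transmission instant $T$, mollifying a tent function gives a smooth $\delta:[0,T]\to[0,d]$, zero near both ends, with $|\dot\delta|\le1$ and
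\[
t-\delta(t)=t_n-\epsilon\quad\text{on }[t_n,t_n+d-2\epsilon].
\]
On this interval, the solution of \eqref{eq:linear} satisfies \eqref{eq:hold} with $\cR v(t_n-\epsilon)$ in place of $Y$. For large $n$ and small $\epsilon$, $\|z[0,T]\|_p$ therefore exceeds any number below the second bound in \eqref{eq:lower}. Whenever that bound exceeds $1/\gamma_H$, Step 2 of the proof of Theorem~\ref{thm:main}(ii) produces an unstable NCS with this delay. The limit above used no other lower bound, so \eqref{eq:law} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
Put $s:=\lambda\tau/2$, $N:=\sqrt M\,\ee^{-s}$ and $c:=\sqrt{\lambda_2}\ge\rho$. Eliminating $r$ from \eqref{eq:TH} by the inequality of arithmetic and geometric means gives
\[
a\tau N<\ln N,\qquad c\exp\big(a\tau\ee^{\lambda d/2}/c\big)<\ee^{-s}.
\]
The first inequality implies $N>1$, and then $N>\ee^{a\tau}$. Thus $\sqrt M>\max\{\ee^s,\ee^{a\tau}\}$. The second implies
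\begin{equation}\label{eq:II}
\rho+a\tau\ee^{\lambda d/2}<\ee^{-s},\qquad\text{so}\qquad1-\rho-a\tau>1-\ee^{-s}+ads\ge s(\ee^{-s}+ad).
\end{equation}
In particular, $q<1$. The right side of \eqref{eq:crude} is largest for $p=1$. Hence
\[
\Gamma_p(\tau)\le\frac{\tau(1+ad\,\ee^{a\tau})}{1-\rho-a\tau}
<\frac2\lambda\cdot\frac{1+ad\,\ee^{a\tau}}{\ee^{-s}+ad}
\le\frac2\lambda\max\{\ee^s,\ee^{a\tau}\}<\gamma_W .
\]
Also $\Delta>1-\ee^{-s}$, so $1/\Delta<\ee^s/(\ee^s-1)<\sqrt M/(\ee^{\lambda\varepsilon/2}-1)$.

If $\gamma_H\gamma_W<1$, then $\gamma_H\Gamma_p(\tau)<1$, that is, $\tau<\otau$. Moreover, $\lambda/2>\gamma_H$ and $\gamma_H\tau<s/\sqrt M<s\ee^{-s}\le1-\ee^{-s}$. Adding this to the first inequality in \eqref{eq:II} gives \eqref{eq:cap}.
\end{proof}

\end{document}
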